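\documentclass[letterpaper,10pt]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{propo}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem (SBR)}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\re}{\operatorname{Re}}

\title{\Large\bf The size of piecewise affine feedback laws that robustly stabilize oscillating linear systems with bounds on the control and its rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Consider a stabilizable linear system with no eigenvalue in the open right half-plane and at least one nonzero imaginary eigenvalue. We determine how large a continuous piecewise affine static state feedback must be to stabilize it from the ball of radius $r$, despite additive disturbances of size $\Delta$, while the control is bounded by $1$ and its rate by $R\geq1$ along all disturbed trajectories. Set $\Lambda=\log r/\log(R/\Delta)$. For $\Delta$ small and $\Lambda$ large, the least number of affine pieces is of order $\Lambda$, and the least number of neurons in a ReLU network is of order $\log\Lambda$. The constants depend only on the system. The number of inputs, the Jordan structure and the weights are arbitrary. The normalized feedback of Laporte, Chaillet and Chitour meets the same requirements for all $r$ with one formula, so these orders give the cost of replacing it by a piecewise affine law.

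\section{Introduction}
Many controllers for constrained linear systems are piecewise affine functions of the state. Examples are combinations of standard saturations, model predictive control laws \cite{BMDP}, and networks of rectified linear units (ReLU for short). Their size governs the cost of storing, evaluating and verifying them. This paper studies the size that a limit on the rate of the actuator forces on such a controller.

When only the magnitude of the input is bounded, a fixed size is enough. Nested saturations globally stabilize chains of integrators \cite{Teel}. Sussmann, Sontag and Yang \cite{SSY} extended this to every stabilizable system $\dot x=Ax+Bu$ with no eigenvalue of positive real part, with robustness to small disturbances. A single saturation globally stabilizes even the complex double integrator \cite{Chitour}.

Bounds on the time derivatives of the input were added by Laporte, Chaillet and Chitour. In \cite{LCC1} they showed that nested saturations can meet such bounds for a chain of integrators. They also observed that a saturated linear feedback has unbounded rate on the harmonic oscillator. Their solution for general systems \cite{LCC} is therefore built from normalized terms $k^Tx/(1+\|Tx\|^2)^{1/2}$. It is global and robust, but it is not piecewise affine. Low-gain linear feedback handles magnitude and rate bounds on any given ball \cite{Lin}, but it attenuates disturbances less and less as the ball grows. Gain scheduling, either continuous \cite{Megretski} or over finitely many gains \cite{WB}, is the usual remedy for this defect of low gains.

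Work on the size of neural controllers has concentrated on sufficient sizes for representing or approximating a given predictive control law \cite{KL,LY}. Sontag \cite{Sontag} proved that some nonlinear systems require two hidden layers, and \cite{CEG} separates the performance of ReLU controllers from that of linear ones. We know of no earlier lower bound, growing with the region of attraction, on the size of every piecewise affine controller for a fixed linear plant.

We prove such a bound and match it up to constants, for every system covered by \cite{LCC} that has a nonzero imaginary eigenvalue. Let the magnitude bound be $1$, the rate bound $R\geq1$, and the disturbance level $\Delta$ small. For large $P$ and $N$, the largest radius of robust stabilization is
\[
(R/\Delta)^{\Theta(P)}\ \text{ with $P$ affine pieces},\qquad
(R/\Delta)^{2^{\Theta(N)}}\ \text{ with $N$ neurons}.
\]
The main work is the lower bound. We show that a feedback with few pieces is almost insensitive to the oscillating modes at some scale, except near a few sets of codimension two. A randomized construction then yields a small disturbance that keeps the state away from these sets forever. The upper bound combines the cascade design of \cite{Teel,SSY}, a geometric sequence of gains in the spirit of \cite{WB}, and a continuous variant of the digit extraction used in the theory of deep networks \cite{BHLM}.

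Our results concern static feedback and the first time derivative of the control. As in \cite{LCC}, the disturbance may enter every state equation. We require the rate bound to hold in its presence as well. Dynamic controllers and smooth activation functions are not covered, and the constants are not optimized.

Section \ref{sec:main} states the problem and the two main results, on pieces and on neurons. Section \ref{sec:red} derives both from a lower bound (Proposition \ref{prop:low}) and a construction (Proposition \ref{prop:up}), which are proved in Sections \ref{sec:low} and \ref{sec:up}. Four technical lemmas are proved in the Appendix.

\paragraph{Notations:} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $|\cdot|$ for the modulus of a number and the maximum norm of a real vector, and $t_+:=\max(t,0)$. For $a\geq0$, the saturation of $t$ at level $a$ is
\[
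\sat(t,a):=\max(-a,\min(t,a))=(t+a)_+-(t-a)_+-a.
\]
It acts componentwise on vectors. We set $A_0:=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $b_0:=(0,1)^T$. The letters $c$ and $C$ denote positive constants that depend only on $(A,B)$ and may change from line to line.

\section{Problem statement and main results}\label{sec:main}
Given $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and a feedback $\nu:\R^n\to\R^m$, consider
\begin{equation}\label{sys}
\dot x=Ax+B\nu(x)+e(t).
\end{equation}
A \emph{$\Delta$-solution} is a solution of \eqref{sys} for some measurable $e$ with $\|e(t)\|\leq\Delta$ for all $t$. We call $(A,B)$ \emph{admissible} if it is stabilizable and $A$ has no eigenvalue with positive real part. We call $A$ \emph{oscillating} if it has an eigenvalue $\ii\omega$ with $\omega>0$.

\begin{defi}[$(R,\Delta)$-bounded feedback]\label{def:bounded}
A Lipschitz feedback $\nu$ is \emph{$(R,\Delta)$-bounded} if $\|\nu(x)\|\leq1$ for all $x$ and, along every $\Delta$-solution, the control signal $t\mapsto\nu(x(t))$ is $R$-Lipschitz.
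\end{defi}

We always take $R\geq1$. Any prescribed pair of bounds on magnitude and rate takes this form in suitable units of input and time. The problem of Semiglobal stabilization with Bounded Rate is the following.

\begin{pb}
Given $r$, $R$ and $\Delta$, find an $(R,\Delta)$-bounded feedback such that the origin of \eqref{sys} is asymptotically stable for $e=0$, and every $\Delta$-solution with $\|x(0)\|\leq r$ satisfies
\begin{equation}\label{gain}
\limsup_{t\to\infty}\|x(t)\|\leq\Delta^{-1}\limsup_{t\to\infty}\|e(t)\|.
\end{equation}
\end{pb}

Condition \eqref{gain} is a semiglobal form of the small-input small-state property with linear gain used in \cite{SSY,LCC}. The value $\Delta^{-1}$ of the gain is not important. Our construction has a gain that depends only on $(A,B)$, and our lower bound holds even if the state is only required to end up in a ball of radius less than $r^{1/(4n)}$.

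The feedback constructed in \cite{LCC} is globally Lipschitz. If it is designed for magnitude $1$ and rate $1/2$, it therefore solves Problem (SBR) for all $r$ and all $R\geq1$, as soon as $\Delta$ is small.

The harmonic oscillator $\dot x=\omega A_0x+b_0u$ suggests what to expect from piecewise affine laws. The feedback $-\sat(x_2/s,1)$ overcomes a disturbance of size $\Delta$ at amplitudes above roughly $\Delta s$. It respects the rate bound at amplitudes below roughly $Rs$. One gain thus serves a range of amplitudes of ratio $R/\Delta$, and covering $[1,r]$ takes about
\begin{equation}\label{Lambda}
\Lambda:=\frac{\log r}{\log(R/\Delta)}
\end{equation}
gains. This count is only a heuristic. A general feedback may cross a steep piece tangentially, and so at a low rate. It may also use other modes of the plant as a memory, or as a generator of resonant inputs. The theorems below show that such devices save at most a constant factor.

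\subsection{Number of affine pieces}
\begin{defi}[Piecewise affine feedback]
A map $\nu:\R^n\to\R^m$ is \emph{piecewise affine with at most $P$ pieces} if it is continuous and there are $P$ affine maps such that, at each point, $\nu$ agrees with one of them.
\end{defi}

An affine map used on several regions is counted once. Let $P(r,R,\Delta)$ be the least number of pieces of a solution of Problem (SBR).

\begin{theo}[Pieces]\label{th:pieces}
Let $(A,B)$ be admissible and $A$ oscillating. There are positive constants $c,C,\Delta_0,\Lambda_0$, depending only on $(A,B)$, such that for $R\geq1$, $0<\Delta\leq\Delta_0$ and $\Lambda\geq\Lambda_0$,
\[
c\Lambda\leq P(r,R,\Delta)\leq C\Lambda.
\]
\end{theo}

\subsection{Number of neurons}
\begin{defi}[ReLU network]
A \emph{ReLU network} consists of finitely many neurons arranged in hidden layers. Each neuron outputs the positive part of an affine function of $x$ and of the outputs of earlier layers. The network outputs an affine function of $x$ and of the outputs of all neurons. The coefficients are arbitrary real numbers.
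\end{defi}

A standard saturation costs two neurons. Let $N(r,R,\Delta)$ be the least number of neurons of a network solving Problem (SBR), and $N_L(r,R,\Delta)$ the least number when at most $L$ hidden layers are allowed.

\begin{theo}[Neurons]\label{th:neurons}
Let $(A,B)$ be admissible and $A$ oscillating. There are positive constants $c,C,\Delta_0,\Lambda_0,L_0$, depending only on $(A,B)$, such that for $R\geq1$, $0<\Delta\leq\Delta_0$ and $\Lambda\geq\Lambda_0$,
\[
c\log\Lambda\leq N(r,R,\Delta)\leq C\log\Lambda,
\]
and, for every integer $L$ with $L_0\leq L\leq\log\Lambda$,
\[
cL\Lambda^{c/L}\leq N_L(r,R,\Delta)\leq CL\Lambda^{C/L}.
\]
\end{theo}

For a fixed actuator and a fixed small disturbance level, the optimal sizes are thus of order $\log r$ pieces and $\log\log r$ neurons. One feedback attains both orders. The assumption that $A$ is oscillating cannot be removed (Remark \ref{rem:nil}).

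\section{Proof of the main results}
We use the following facts about a piecewise affine map $\nu$. Take all hyperplanes on which a component of the difference of two pieces vanishes. The closures of the regions they cut out will be called \emph{cells}. By connectedness, $\nu$ agrees with a single piece on each cell, so it is globally Lipschitz. If $x(\cdot)$ is absolutely continuous, then for almost every $t$
\begin{equation}\label{chain}
\tfrac{d}{dt}\nu(x(t))=F\dot x(t),\quad\text{where $F$ is the linear part of $\nu$ on some cell containing $x(t)$.}
\end{equation}
To see this at a time where both derivatives exist, take $t_j\to t$, $t_j\neq t$, with all $x(t_j)$ in one cell.

\subsection{Reduction of Theorems \ref{th:pieces} and \ref{th:neurons} to Propositions \ref{prop:low} and \ref{prop:up}}\label{sec:red}

\begin{propo}\label{prop:low}
Let $A$ be oscillating. There are $c_0,\Delta_0>0$ with the following property. If $R\geq1$, $0<\Delta\leq\Delta_0$, $\Lambda\geq28n$, and $\nu$ is an $(R,\Delta)$-bounded piecewise affine feedback with at most $c_0\Lambda$ pieces, then some $\Delta$-solution satisfies
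\[
\|x(0)\|\leq r,\qquad\limsup_{t\to\infty}\|x(t)\|\geq r^{1/(4n)}.
\]
\end{propo}

\begin{propo}\label{prop:up}
Let $(A,B)$ be admissible. There are $C_0\geq2$, $\Delta_0>0$ and a matrix $K$, with $A+BK$ Hurwitz, having the following property. Let $R\geq1$, $0<\Delta\leq\Delta_0$ and $\Lambda\geq1$, and let $\beta\geq2$, $k\geq1$ be integers with $\beta^k\geq C_0\Lambda$. Then there is an $(R,\Delta)$-bounded feedback $\nu$ such that:
\begin{itemize}
\item[i)] $\nu$ has at most $C_0\beta^k$ pieces, and is computed by a network with at most $C_0k\beta$ neurons and $C_0k$ hidden layers;
\item[ii)] $\nu(x)=Kx$ near the origin, and every $\Delta$-solution with $\|x(0)\|\leq r$ satisfies $\nu(x(t))=Kx(t)$ for all large $t$.
\end{itemize}
\end{propo}

The solution in Proposition \ref{prop:low} violates \eqref{gain}, so $P(r,R,\Delta)\geq c_0\Lambda$. A network with $N$ neurons has at most $2^N$ pieces, one for each set of active neurons. Hence $N(r,R,\Delta)\geq\log_2(c_0\Lambda)$.

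For bounded depth we use the standard count of regions \cite{Raghu}. A layer with $N_j'$ neurons cuts each convex region on which the earlier layers are affine into at most $(1+N_j')^n$ convex regions. By the inequality of arithmetic and geometric means, $N$ neurons in $L$ layers give at most $(1+N/L)^{nL}$ pieces. For large $\Lambda$ we have $c_0\Lambda\geq\Lambda^{1/2}$. Therefore, if $L\leq\log\Lambda$,
\[
N_L(r,R,\Delta)\geq L\big(\Lambda^{1/(2nL)}-1\big)\geq\big(1-e^{-1/(2n)}\big)L\Lambda^{1/(2nL)}.
\]

Conversely, item ii) of Proposition \ref{prop:up} gives local exponential stability and $\limsup\|x\|\leq C\limsup\|e\|$. That feedback thus solves Problem (SBR) once $\Delta_0\leq1/C$. The choice $\beta=2$, $k=\lceil\log_2(C_0\Lambda)\rceil$ gives the upper bounds on $P$ and $N$. For $L\geq C_0$, take $k=\lfloor L/C_0\rfloor$ and $\beta=\lceil(C_0\Lambda)^{1/k}\rceil$. The network then has at most $L$ hidden layers and at most $L\beta\leq2C_0L\Lambda^{2C_0/L}$ neurons. Both theorems follow.

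\subsection{Proof of Proposition \ref{prop:low}}\label{sec:low}
Set $\delta:=\Delta/R\leq\Delta_0$, so that $r=\delta^{-\Lambda}$. We will decrease $\Delta_0$ finitely many times, in a way that depends only on $(A,B)$. Let $\nu$ be $(R,\Delta)$-bounded with $P\leq c_0\Lambda$ pieces.

\subsubsection{Consequences of the rate bound}
Let $F$ be the linear part of $\nu$ on a cell. Starting a solution at an interior point $x$ with a constant disturbance gives $\|F(Ax+B\nu(x)+e)\|\leq R$ for all $\|e\|\leq\Delta$. Comparing $e$ with $-e$ yields $\|F\|\leq1/\delta$. Taking $e=0$ then yields $\|FAx\|\leq(1+\|B\|)/\delta$ on the whole cell. By \eqref{chain},
\begin{equation}\label{flow}
\|\nu(e^{tA}x)-\nu(x)\|\leq Ct/\delta,\qquad x\in\R^n,\ t\geq0.
\end{equation}
List the scalar components of the pieces as $a_i(x)=k_ix+a_i(0)$, $1\leq i\leq mP$, where the $k_i$ are row vectors. Every cell on which $a_i$ is used lies in
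\[
T_i:=\{y\in\R^n:\ |a_i(y)|\leq1,\ |k_iAy|\leq(1+\|B\|)/\delta\}.
\]
Integrate \eqref{chain} along a segment $[y,y']$, one component at a time. The set $T_i$ is convex and $a_i$ varies by at most $2$ on it. Hence
\begin{equation}\label{segment}
\|\nu(y')-\nu(y)\|\leq\sum_{i:\ [y,y']\cap T_i\neq\emptyset}\min\{|k_i(y'-y)|,2\}.
\end{equation}

\subsubsection{Choice of a scale}
Let $\mathcal V\subset\C^n$ be the generalized eigenspace of $A$ for $\ii\omega$. Let $d\leq n/2$ be its dimension and $\Pi$ the spectral projection onto it. Fix a Jordan basis of $\mathcal V$. A basis vector has \emph{level} $l$ if it equals $(A-\ii\omega)^{l-1}$ applied to the generator of its chain. Let $J$ be the matrix of $A-\ii\omega$ in this basis, and $E$ the coordinate projection onto level one. Then $J$ is nilpotent, $\|J\|\leq1$, and $(J,E)$ is controllable.

For $s>0$, let $D_s:\C^d\to\mathcal V$ send each canonical vector to $s^l$ times the corresponding basis vector, where $l$ is its level. Define
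\[
z(x):=D_s^{-1}\Pi x\in\C^d,\qquad h(w):=2\re(D_sw)\in\R^n.
\]
Since $\omega\neq0$, the projection $\Pi$ vanishes on the conjugate of $\mathcal V$. Thus
\begin{equation}\label{inter}
z(h(w))=w,\qquad z(Ax)=(\ii\omega+J/s)z(x),\qquad Ah(w)=h\big((\ii\omega+J/s)w\big).
\end{equation}
For $s\geq1$ we also have
\begin{equation}\label{norms}
\|z(x)\|\leq C\|x\|/s,\qquad\|h(w)\|\leq Cs^d\|w\|,\qquad\|h(Ew)\|\leq Cs\|w\|.
\end{equation}

The disturbance will be built from the matrix
\[
G(\theta):=e^{\theta J}\int_0^\theta e^{-\sigma J}Ee^{-\sigma J^T}d\sigma,\qquad\text{which satisfies}\quad G'=JG+Ee^{-\theta J^T},\quad G(0)=0.
\]
Its entries are polynomials, and it is invertible for $\theta>0$ by controllability. By Cramer's rule, there is an integer $g\geq1$ such that
\begin{equation}\label{gram}
\|G(\theta)^{-1}\|\leq C\theta^{-g},\qquad0<\theta\leq1.
\end{equation}

Set $\epsilon:=1/(2g+n+2)$ and
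\[
W_i(s):=\|k_iD_s\|,\qquad\alpha_i(s):=\min\{W_i(s),1/W_i(s)\}^\epsilon,
\]
with $\alpha_i=0$ if $k_i$ vanishes on $\mathcal V$. The number $W_i(s)$ is the slope of $a_i$ at scale $s$, and $\alpha_i(s)$ is small when this slope is either very small or very large. We claim that, if $c_0$ is small, there is $s\in[r^{1/(2n)},r^{1/n}]$ with
\begin{equation}\label{scale}
\sum_{i=1}^{mP}\alpha_i(s)\leq\delta^6.
\end{equation}

Indeed, $W_i(\lambda s)\geq\lambda W_i(s)$ for $\lambda\geq1$. If $W_i\not\equiv0$, there is therefore an $s_i$ with $W_i(s_i)=1$, and $\alpha_i(s)\leq e^{-\epsilon|\log s-\log s_i|}$. Where \eqref{scale} fails, we have $\sum_i\min\{1,\delta^{-6}\alpha_i(s)\}\geq1$. The corresponding set of values of $\log s$ thus has measure at most
\[
mP\int_\R\min\{1,\delta^{-6}e^{-\epsilon|t|}\}\,dt=\frac{2mP}{\epsilon}\big(1+6\log(1/\delta)\big)\leq Cc_0\log r.
\]
For small $c_0$ this is less than $(\log r)/(2n)$, which proves the claim.

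We fix such an $s$ and write $W_i,\alpha_i$ for $W_i(s),\alpha_i(s)$. Since $s\geq\delta^{-14}$, we may assume $\omega s\geq2$. When $W_i>0$, define the unit row vector $\ell_i:=k_iD_s/W_i$. Then
\begin{equation}\label{ell}
k_i\Pi x=W_i\,\ell_iz(x),\qquad k_ih(w)=2W_i\re(\ell_iw).
\end{equation}

\subsubsection{An averaged feedback}
Let $w$ be uniformly distributed in the unit ball of $\C^d$. Its orthogonal projection onto any real plane has a bounded density. Consequently:
\begin{itemize}
\item[(D)] if $\Theta:\C^d\to\C$ is real-linear and both its singular values are at least $\eta$, then $\Theta w$ has a density bounded by $C/\eta^2$.
\end{itemize}
For a complex row vector $\mu$, both singular values of $w\mapsto\mu w$ equal $\|\mu\|$. We also need two estimates, which are proved in the Appendix.

\begin{lem}\label{lem:sub}
For every real affine function $a(x)=kx+a(0)$, every $x\in\R^n$ with $k\Pi x\neq0$ and every $H>0$, the set $\{t\in[0,1]:|a(e^{tA}x)|\leq H\}$ has measure at most $C(H/|k\Pi x|)^{1/n}$.
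\end{lem}

\begin{lem}\label{lem:avoid}
Let $I\subset[0,1]$ be a compact interval. Let $f:I\to\C$ be the sum of a polynomial of degree less than $d$ and a $C_1$-Lipschitz function. Let $\mu(\theta)$ be a $C_1$-Lipschitz complex row vector with $0<\eta\leq\|\mu(\theta)\|\leq C_1$ on $I$. If $v$ is uniform in the unit ball of $\C^d$ and $0<\rho\leq1$, then
\[
\mathbb P\big(\exists\theta\in I:\ |f(\theta)+\mu(\theta)v|\leq\rho\big)\leq C_2\,\rho/\eta^2,
\]
where $C_2$ depends only on $d$ and $C_1$.
\end{lem}

Neither estimate requires a bound on $x$ or on the coefficients of the polynomial. This matters because the solution we construct may be unbounded.

Let $\tau$ be uniform in $[0,\delta^3]$ and independent of $w$. Define
\begin{equation}\label{avg}
\bar\nu(x):=\mathbb E\,\nu\big(e^{\tau A}x+h(w)\big).
\end{equation}
This map is Lipschitz and bounded by $1$. The next lemma says that $\nu(x)$ is almost determined by any point $x-h(w_0)$ with $\|w_0\|\leq1$, unless $k_i\Pi x$ is small for a piece whose slope is not small.

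\begin{lem}\label{lem:blind}
For all $x\in\R^n$ and $w_0\in\C^d$ with $\|w_0\|\leq1$,
\[
\|\nu(x)-\bar\nu(x-h(w_0))\|\leq C\delta^2+C\sum_{i=1}^{mP}\min\big\{W_i,\ \delta^{-4}|k_i\Pi x|^{-1/(n+1)}\big\},
\]
where the second entry of the minimum is $+\infty$ if $k_i\Pi x=0$.
\end{lem}

\begin{proof}
Put $y:=e^{\tau A}x$, $w_\tau:=e^{\tau(\ii\omega+J/s)}w_0$ and $y':=y+h(w-w_\tau)$. Then $\|w_\tau\|\leq3$, and $\bar\nu(x-h(w_0))=\mathbb E\,\nu(y')$ by \eqref{inter}. We have $\|\nu(y)-\nu(x)\|\leq C\delta^2$ by \eqref{flow}, and $|k_i(y'-y)|\leq8W_i$ by \eqref{ell}. In view of \eqref{segment}, it remains to prove, when $k_i\Pi x\neq0$, that
\begin{equation}\label{hit}
\mathbb P\big([y,y']\cap T_i\neq\emptyset\big)\leq C\delta^{-4}/H,\qquad H:=|k_i\Pi x|^{1/(n+1)}.
\end{equation}

By Lemma \ref{lem:sub}, the event $|a_i(y)|\leq H$ has probability at most $C\delta^{-3}/H$. Fix a value of $\tau$ outside this event, and consider the real-affine map
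\[
\Phi:\R^n\to\C,\qquad\Phi(\xi):=a_i(\xi)-\frac{\ii}{\omega}k_iA\xi.
\]
It sends $T_i$ into a disc of radius $C/\delta$ centered at $0$, whereas $|\Phi(y)|>H$. By \eqref{inter} and \eqref{ell},
\[
\Phi(y')-\Phi(y)=2W_i\,\Theta(w-w_\tau),\qquad\Theta w:=\ell_iw-\frac{\ii}{\omega s}\re(\ell_iJw).
\]
Since $\omega s\geq2$, both singular values of $\Theta$ lie in $[1/2,3/2]$. Thus $\Theta(w-w_\tau)$ has modulus at most $6$ and, by (D), a density bounded by $C$. It therefore lies in a given sector of angle $\vartheta$ with probability at most $C\vartheta$.

If $[y,y']$ meets $T_i$, then $\Theta(w-w_\tau)$ points from $\Phi(y)$ towards the disc. The directions that do so form a sector of angle at most $C/(\delta H)$; this bound is trivial if $\Phi(y)$ lies in the disc. Adding the two probabilities gives \eqref{hit}.
\end{proof}

\subsubsection{Construction of the disturbance}
Choose any unit row vector $\ell_0$, and set $\alpha_0:=\delta^6$ and $\mathcal I:=\{0\}\cup\{i\geq1:W_i>1\}$. By \eqref{scale}, $\sum_{i\in\mathcal I}\alpha_i\leq2\delta^6$. Call a state $x$ \emph{clear} if
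\[
|\ell_ie^{\theta J}z(x)|\geq\alpha_i\qquad\text{for all }i\in\mathcal I\text{ and }\theta\in[0,1].
\]

\begin{lem}\label{lem:round}
For every clear state $x_0$, there is a $\Delta$-solution on $[0,s]$ that starts at $x_0$ and ends at a clear state.
\end{lem}

\begin{proof}
Let $\bar x$ solve $\dot{\bar x}=A\bar x+B\bar\nu(\bar x)$ with $\bar x(0)=x_0$. For $v$ in the unit ball of $\C^d$, set
\[
x(t):=\bar x(t)+h\big(\delta^2e^{\ii\omega t}G(t/s)v\big),\qquad0\leq t\leq s.
\]
By \eqref{inter}, this curve solves \eqref{sys} with
\begin{equation}\label{dist}
e(t)=B\big(\bar\nu(\bar x(t))-\nu(x(t))\big)+\frac{\delta^2}{s}\,h\big(e^{\ii\omega t}Ee^{-tJ^T/s}v\big).
\end{equation}
The last term has norm at most $C\delta^2$ by \eqref{norms}. We will choose $v$ so that the first term is small too.

Consider the rotating coordinates $\zeta(\theta):=e^{-\ii\omega s\theta}z(x(s\theta))$ for $\theta\in[0,1]$. By \eqref{inter},
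\begin{equation}\label{rot}
\zeta(\theta)=e^{\theta J}z(x_0)+\gamma(\theta)+\delta^2G(\theta)v,
\end{equation}
where $\gamma(0)=0$ and $\gamma'=J\gamma+se^{-\ii\omega s\theta}z(B\bar\nu(\bar x(s\theta)))$. The function $\gamma$ does not depend on $v$, and it is $C$-Lipschitz by \eqref{norms}.

Now let $v$ be uniform in the unit ball, and fix $i\in\mathcal I$. We claim that each of the properties
\begin{align}
|\ell_i\zeta(\theta)|&\geq\alpha_i^{2g+1}/2&&\text{for all }\theta\in[0,1],\label{path}\\
|\ell_ie^{\theta J}\zeta(1)|&\geq\alpha_i&&\text{for all }\theta\in[0,1]\label{end}
\end{align}
fails with probability at most $C\alpha_i\delta^{-4}$.

Since $x_0$ is clear, \eqref{rot} gives $|\ell_i\zeta(\theta)|\geq\alpha_i-C\theta$. Hence the inequality in \eqref{path} holds on $[0,c\alpha_i]$ for every $v$. On $[c\alpha_i,1]$, apply Lemma \ref{lem:avoid} with $\mu(\theta)=\delta^2\ell_iG(\theta)$ and $\rho=\alpha_i^{2g+1}/2$. By \eqref{gram} we can take $\eta=c\delta^2\alpha_i^g$, which proves the claim for \eqref{path}. For \eqref{end}, apply the lemma on $[0,1]$ with $\mu(\theta)=\delta^2\ell_ie^{\theta J}G(1)$, $\eta=c\delta^2$ and $\rho=\alpha_i$.

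Summed over $\mathcal I$, these probabilities are at most $C\delta^2<1$. We can thus fix $v$ such that \eqref{path} and \eqref{end} hold for all $i\in\mathcal I$. By \eqref{end}, the state $x(s)$ is clear.

It remains to bound $e$. If $W_i\leq1$, then $W_i\leq\alpha_i$. If $W_i>1$, then $W_i=\alpha_i^{-(2g+n+2)}$, and \eqref{ell} and \eqref{path} give
\[
|k_i\Pi x(t)|\geq\alpha_i^{-(n+1)}/2,\qquad0\leq t\leq s.
\]
Apply Lemma \ref{lem:blind} at $x(t)$ with $w_0=\delta^2e^{\ii\omega t}G(t/s)v$, whose norm is at most $1$. Together with \eqref{scale}, it yields
\[
\|\nu(x(t))-\bar\nu(\bar x(t))\|\leq C\delta^2+C\delta^{-4}\sum_{i=1}^{mP}\alpha_i\leq C\delta^2.
\]
By \eqref{dist}, $\|e(t)\|\leq C\delta^2\leq\delta\leq\Delta$.
\end{proof}

We can now conclude. Lemma \ref{lem:avoid}, with $f=0$ and $\mu(\theta)=\ell_ie^{\theta J}$, shows that $h(v)$ is clear with probability at least $1-C\delta^6>0$. By \eqref{norms}, there is thus a clear state of norm at most $Cs^d\leq Cr^{1/2}\leq r$. Start there and apply Lemma \ref{lem:round} repeatedly. We obtain a $\Delta$-solution on $[0,\infty)$ such that $x(js)$ is clear for every integer $j\geq0$. In particular $\|z(x(js))\|\geq\alpha_0$. By \eqref{norms} and $\Lambda\geq28n$,
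\[
\|x(js)\|\geq cs\delta^6\geq\delta^7r^{1/(2n)}\geq r^{1/(4n)}.
\]
This proves Proposition \ref{prop:low}.

\begin{remark}
As in \cite{LCC}, Definition \ref{def:bounded} imposes the bounds on the whole state space. The lower bound needs less. Suppose that all $\Delta$-solutions with $\|x(0)\|\leq r$ stay in the ball of radius $r'\geq r$, and that the bounds hold only inside the ball of radius $3r'$. Use $\nu/\max(1,\|\nu\|)$ in place of $\nu$ in \eqref{avg}. Lemma \ref{lem:blind} remains true for $\|x\|\leq2r'$, because its proof then involves only points of norm less than $3r'$. The curve constructed above is a $\Delta$-solution as long as its norm is at most $2r'$. Its norm therefore never exceeds $r'$, and the conclusion is unchanged.
\end{remark}

\subsection{Proof of Proposition \ref{prop:up}}\label{sec:up}
\subsubsection{The oscillator and the integrator}
Let $q\geq64$ be a real number and set $M:=2\beta^k$. For $\xi\in\R^2$, define
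\begin{gather*}
\psi_0(\xi):=\sat\big(\xi_2,\min\{1,3-|\xi|\}_+\big),\qquad
\psi(\xi):=\sat\big(\xi_2,\min\{1,|\xi|-1,4q-|\xi|\}_+\big),\\
\phi(\xi):=\psi_0(\xi)+\sum_{j=0}^{M-1}\psi(q^{-j}\xi).
\end{gather*}
The term of index $j$ is supported in $q^j\leq|\xi|\leq4q^{j+1}$, and its gradient has norm at most $q^{-j}$. At most two terms of $\phi$ are nonzero near any point. Hence, with gradients taken almost everywhere,
\begin{equation}\label{phi1}
|\phi(\xi)|\leq2\min\{1,|\xi_2|\},\qquad\|\nabla\phi(\xi)\|\leq2,\qquad|\xi|\,\|\nabla\phi(\xi)\|\leq8q.
\end{equation}
For the same reason, $\phi$ has at most $CM$ pieces. The number of pieces used on a fixed ball is bounded independently of $q,\beta,k$.

Each term of $\phi$ is zero or has the sign of $\xi_2$. The term of index $j$ equals $\sat(q^{-j}\xi_2,1)$ for $2q^j\leq|\xi|\leq2q^{j+1}$, and $\psi_0(\xi)=\sat(\xi_2,1)$ for $|\xi|\leq2$. Therefore
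\begin{equation}\label{phi2}
\xi_2\phi(\xi)\geq\frac{\xi_2^2}{1+\|\xi\|}\quad\text{if }|\xi|\leq2q^M,\qquad\phi(\xi)=\xi_2\quad\text{if }|\xi|\leq1.
\end{equation}
The following two lemmas are proved in the Appendix.

\begin{lem}\label{lem:net}
The function $\phi$ is computed by a network with at most $Ck\beta$ neurons and $Ck$ hidden layers.
\end{lem}

\begin{lem}\label{lem:osc}
For every $\omega>0$ there are $c,C>0$, independent of $q,\beta,k$, with the following property. Every solution of $\dot\xi=\omega A_0\xi-b_0\phi(\xi)+e$ with $\|e\|\leq c$ and $\|\xi(0)\|\leq q^M$ satisfies $\|\xi(t)\|\leq1$ for $t\geq C(1+\|\xi(0)\|)^3$.
\end{lem}

For a scalar integrator we use $\phi(\xi):=\sat(\xi,1)$ and read $b_0$ as $1$. The bounds \eqref{phi1}, with $\xi$ in place of $\xi_2$, and the bounds on size remain true. So does Lemma \ref{lem:osc} for the equation $\dot\xi=-\phi(\xi)+e$, with $c=1/2$ and $C=2$.

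\subsubsection{Systems with only imaginary eigenvalues}
We add one block at a time, as in \cite{Teel,SSY}. To control the rate and the number of pieces, the new term is switched off when the earlier blocks are large.

\begin{lem}\label{lem:ind}
Let $(A,B)$ be controllable, with all eigenvalues of $A$ on the imaginary axis. There are $C_*\geq1$ and a matrix $K$, with $A+BK$ Hurwitz, such that for all $q\geq64$, $\beta\geq2$ and $k\geq1$ some piecewise affine $\kappa$ has the following properties.
\begin{itemize}
\item[a)] $\kappa(x)=Kx$ near the origin and $\|\kappa\|\leq C_*$. Almost everywhere, $\|D\kappa(x)\|\leq C_*$ and $\|D\kappa(x)Ax\|\leq C_*q$.
\item[b)] Let $\varrho\geq2$ with $\varrho^{C_*}\leq q^M$. Every solution of $\dot x=Ax+B\kappa(x)+e$ with $\|x(0)\|\leq\varrho$ and $\|e\|\leq1/C_*$ satisfies $\|x(t)\|\leq C_*$ and $\kappa(x(t))=Kx(t)$ for $t\geq\varrho^{C_*}$.
\item[c)] $\kappa$ is computed with at most $C_*k\beta$ neurons and $C_*k$ hidden layers. It has at most $C_*M$ pieces, and the number used on a fixed ball is bounded independently of $q,\beta,k$.
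\end{itemize}
\end{lem}

\begin{proof}
We argue by induction on $n$, the case $n=0$ being trivial. Choose a minimal nonzero real invariant subspace of $A$. In adapted coordinates the system reads
\[
\dot y=A'y+B'u,\qquad\dot y_0=Sy_0+A''y+B''u,
\]
where $S$ is the scalar $0$ or a matrix $\omega A_0$ with $\omega>0$. The pair $(A',B')$ is controllable. Let $K',C',\kappa'$ be given by the induction hypothesis.

The matrices $S$ and $A'+B'K'$ have disjoint spectra, so the equation $SX-X(A'+B'K')=A''+B''K'$ has a solution $X$. The coordinate $\zeta:=y_0+Xy$ satisfies
\[
\dot\zeta=S\zeta+\Gamma(u-K'y),\qquad\Gamma:=B''+XB'.
\]
Controllability implies $\Gamma\neq0$. After a rotation of $\zeta$ in the two-dimensional case, there is $u_0\in\R^m$ with $\Gamma u_0=b_0$. Fix $\varepsilon\in(0,1/2]$ with $4\varepsilon C'\|B'u_0\|\leq1$. None of these choices depends on $q,\beta,k$. Define
\[
\kappa(x):=\kappa'(y)-u_0\kappa_1(x),\qquad\kappa_1(x):=\sat\big(\varepsilon\phi(\zeta/\varepsilon),(C'+1-|y|)_+\big).
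\]

\emph{Item a).} Near the origin, $\kappa(x)=K'y-u_0b_0^T\zeta=:Kx$. In the coordinates $(y,\zeta)$, the matrix $A+BK$ is block triangular. Its diagonal blocks $A'+B'K'$ and $S-b_0b_0^T$ are Hurwitz.

The function $\kappa_1$ is bounded by $2\varepsilon$ and vanishes for $|y|\geq C'+1$. At almost every other point, its gradient is that of $\varepsilon\phi(\zeta/\varepsilon)$ or of $\pm|y|$. The vector $Ax$ has coordinates $(A'y,S\zeta-\Gamma K'y)$, and $y$ is bounded at these points. The bounds on $D\kappa$ now follow from \eqref{phi1} and the induction hypothesis.

\emph{Item b).} The exponents $C_1,C_2,C_3$ below depend only on $(A,B)$, and $C_*$ is chosen large after them. Since $\varrho\geq2$, we have $\|y(0)\|\leq\varrho^{C_1}$. The $y$-equation is the closed loop of $\kappa'$ with a disturbance of norm at most $2\varepsilon\|B'u_0\|+C/C_*\leq1/C'$. Hence, for $t\geq T:=\varrho^{C_1C'}$, we have $\|y(t)\|\leq C'$ and $\kappa'(y(t))=K'y(t)$.

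For these times the saturation level in $\kappa_1$ is at least $1\geq2\varepsilon$. Thus $\xi:=\zeta/\varepsilon$ solves
\[
\dot\xi=S\xi-b_0\phi(\xi)+\tilde e,\qquad\|\tilde e\|\leq C/C_*.
\]
The matrix $e^{tA}$ grows at most polynomially, $\|\kappa\|\leq C'+\|u_0\|$ and $\|e\|\leq1$. Therefore $\|\xi(T)\|\leq\varrho^{C_2}\leq q^M$. By Lemma \ref{lem:osc}, $\|\xi(t)\|\leq1$ for $t\geq\varrho^{C_3}$. From then on, $\|x(t)\|\leq C$ and $\kappa(x(t))=Kx(t)$.

\emph{Item c).} The bounds on the network follow from Lemma \ref{lem:net}. Where $|y|\geq C'+1$, the pieces of $\kappa$ are those of $\kappa'$. Where $|y|\leq C'+1$, the map $\kappa'$ uses a bounded number of pieces and $\kappa_1$ uses at most $CM$. The total is thus at most $CM$. On a fixed ball, both maps use a bounded number of pieces.
\end{proof}

\subsubsection{The general case}
Split the state into its Hurwitz part and its part $x_c$ for the imaginary eigenvalues, so that $A$ is block diagonal. The subsystem $\dot x_c=A_cx_c+B_cu+e_c$ is controllable. Let $\kappa,K_c,C_*$ be given by Lemma \ref{lem:ind} for it, and set $Kx:=K_cx_c$. Then $A+BK$ is Hurwitz.

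Define $\nu(x):=\lambda\kappa(x_c/\lambda)$, where $\lambda:=C_4\Delta$ and the constant $C_4$ is large enough that $\|e\|\leq\Delta$ implies $\|e_c\|/\lambda\leq1/C_*$. For small $\Delta_0$ we have $\|\nu\|\leq1$. By continuity, the gradient bounds in a) hold on each cell for the linear part on that cell. Hence, by \eqref{chain}, the control has rate at most $C_5q\Delta$ along every $\Delta$-solution, with $C_5$ depending only on $(A,B)$.

Choose $q:=R/(C_5\Delta)$. For small $\Delta_0$ we have $q\geq\max\{64,(R/\Delta)^{1/2}\}$, and $\nu$ is $(R,\Delta)$-bounded. Since $r\geq R/\Delta\geq1/\Delta_0$, the condition $\|x(0)\|\leq r$ gives $\|x_c(0)\|/\lambda\leq r^3$. Item b) applies to $x_c/\lambda$ with $\varrho=r^3$ as soon as $M\geq6C_*\Lambda$. This holds if $C_0\geq3C_*$, and ii) follows. Item c) then gives i). This proves Proposition \ref{prop:up}.

\begin{remark}\label{rem:nil}
Only the two-dimensional blocks in this construction involve $q,\beta,k$. If $(A,B)$ is admissible and $A$ is not oscillating, the size of $\nu$ is therefore independent of $r$, $R$ and $\Delta$. This agrees with the result of \cite{LCC1} for a chain of integrators.
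\end{remark}

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:sub}}
We reduce to the classical sublevel set estimate by divided differences; see \cite{CCW}. Let $\chi_A$ be the characteristic polynomial of $A$. The function $f(t):=a(e^{tA}x)$ solves the equation $\frac{d}{dt}\chi_A(\frac{d}{dt})f=0$, of order $n+1$. Fix a norm $\|\cdot\|_*$ on the space of its real solutions. In the expansion of $f$ in the functions $t^je^{\lambda t}$, the coefficient of $e^{\ii\omega t}$ is $k\Pi x$. Hence $|k\Pi x|\leq C\|f\|_*$, and it suffices to bound the measure by $C(H/\|f\|_*)^{1/n}$.

By uniqueness of solutions and compactness, there is $c_1>0$ such that, for all $t\in[0,1]$,
\[
\max_{0\leq j\leq n}|f^{(j)}(t)|\geq2c_1\|f\|_*,\qquad\max_{0\leq j\leq n+1}|f^{(j)}(t)|\leq C\|f\|_*.
\]
We can thus split $[0,1]$ into at most $C$ compact intervals, on each of which $|f^{(j)}|\geq c_1\|f\|_*$ for a fixed $j\leq n$. We may assume $H<c_1\|f\|_*$, since the bound is trivial otherwise. Then the set $\{|f|\leq H\}$ misses the intervals with $j=0$.

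Suppose it meets an interval with $j\geq1$ in a set of measure $\lambda>0$. That set contains $j+1$ points at mutual distances at least $\lambda/j$. The divided difference of $f$ at these points has modulus at most $(j+1)H(j/\lambda)^j$. By the mean value theorem, its modulus is at least $c_1\|f\|_*/j!$. Therefore $\lambda\leq C(H/\|f\|_*)^{1/j}\leq C(H/\|f\|_*)^{1/n}$, and we sum over the intervals.

\subsection{Proof of Lemma \ref{lem:avoid}}
In this proof, constants depend only on $d$ and $C_1$. Write $f=p+f_1$, where $p$ is the polynomial. Moving a constant into $p$, we may assume $|f_1|\leq C_1$. The inequality $|f+\mu v|\leq\rho$ can then hold only on $Z:=\{\theta\in I:|p(\theta)|\leq2C_1+1\}$.

The set $Z$ is a union of at most $C$ intervals on which the real and imaginary parts of $p$ are monotone. The variation of $p$ on each of them is at most $C$. We can thus split $Z$, independently of $v$, into at most $C/\rho$ intervals on which $f+\mu v$ varies by at most $\rho$ for every $\|v\|\leq1$. Pick a point $\theta_j$ in each. The event in the lemma implies $|f(\theta_j)+\mu(\theta_j)v|\leq2\rho$ for some $j$. By (D), each of these events has probability at most $C\rho^2/\eta^2$. Summing over $j$ gives the result.

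\subsection{Proof of Lemma \ref{lem:net}}
For $0\leq l\leq k$, set $\Psi_l(\xi):=\sum_{j=0}^{\beta^l-1}\psi(q^{-2j}\xi)$. Then $\phi(\xi)=\psi_0(\xi)+\Psi_k(\xi)+\Psi_k(\xi/q)$. The functions $\psi_0$ and $\Psi_0=\psi$ have networks of bounded size. It suffices to obtain $\Psi_{l+1}$ from one copy of $\Psi_l$ by adding $C\beta$ neurons and $C$ layers.

Put $Q:=q^{2\beta^l}$. The terms of $\Psi_l$ have disjoint supports, so $|\Psi_l|\leq1$. Since $q\geq64$, the function $\Psi_l$ vanishes outside $1\leq|\xi|\leq Q/16$. Moreover,
\begin{equation}\label{rec}
\Psi_{l+1}(\xi)=\sum_{j=0}^{\beta-1}\Psi_l(Q^{-j}\xi).
\end{equation}
Let $\chi_1$ be the trapezoidal function equal to $1$ on $[1/2,Q/8]$ and to $0$ outside $(1/4,Q/4)$. Let $\chi_2$ be the trapezoidal function equal to $1$ on $[1,Q/16]$ and to $0$ outside $(1/2,Q/8)$. The maps
\[
f_1(\xi):=\sum_{j=0}^{\beta-1}\sat\big(Q^{-j}\xi,\,Q\chi_1(Q^{-j}|\xi|)\big),\qquad f_2(\xi):=\sum_{j=0}^{\beta-1}\chi_2(Q^{-j}|\xi|)
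\]
are computed with $C\beta$ neurons in $C$ layers. We claim that
\[
\Psi_{l+1}(\xi)=\sat\big(\Psi_l(f_1(\xi)),f_2(\xi)\big).
\]
Suppose that $Q^{-j}|\xi|\in[1/2,Q/8]$ for some $0\leq j<\beta$. Only this index contributes to $f_1$, $f_2$ and \eqref{rec}. Thus $f_1(\xi)=Q^{-j}\xi$ and $\Psi_{l+1}(\xi)=\Psi_l(f_1(\xi))$. This value lies in $[-1,1]$, and it vanishes unless $f_2(\xi)=1$, so the identity holds. If there is no such $j$, then $f_2(\xi)=0$ and $\Psi_{l+1}(\xi)=0$, and the identity holds again.

\subsection{Proof of Lemma \ref{lem:osc}}
We use a quadratic plus cubic Lyapunov function, as is done for the normalized feedback in \cite[Lemma 3]{LCC}. Let $\alpha:=(3\omega/2+2/\omega)^{-1}\leq1/2$ and
\[
V(\xi):=\tfrac12\|\xi\|^2+\tfrac13\|\xi\|^3+\alpha\xi_1\xi_2.
\]
Then
\begin{equation}\label{Vb}
\tfrac14\|\xi\|^2+\tfrac13\|\xi\|^3\leq V(\xi)\leq\tfrac34\|\xi\|^2+\tfrac13\|\xi\|^3\leq\tfrac13(1+\|\xi\|)^3.
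\end{equation}
Along solutions,
\[
\dot V\leq-(1+\|\xi\|)\xi_2\phi+\alpha\big(\omega\xi_2^2-\omega\xi_1^2-\xi_1\phi\big)+(2+\|\xi\|)\|\xi\|\,\|e\|.
\]
By \eqref{phi1}, $|\xi_1\phi|\leq\frac\omega2\xi_1^2+\frac2\omega\xi_2^2$. Using \eqref{phi2}, we obtain, for $1/4\leq\|\xi\|\leq2q^M$ and $\|e\|\leq\alpha\omega/36$,
\[
\dot V\leq-\frac{\alpha\omega}{2}\|\xi\|^2+9\|\xi\|^2\|e\|\leq-\frac{\alpha\omega}{64}.
\]
By \eqref{Vb}, $V\geq1/4$ implies $\|\xi\|\geq1/4$. As long as $\|\xi\|\leq2q^M$, we therefore have $V(\xi(t))\leq\max\{V(\xi(0)),1/4\}$, and so $\|\xi(t)\|\leq1+\|\xi(0)\|<2q^M$. These bounds thus hold for all times. The solution enters $\{V\leq1/4\}$ within time $64V(\xi(0))/(\alpha\omega)$ and stays there. By \eqref{Vb}, this set lies in the unit ball and this time is at most $C(1+\|\xi(0)\|)^3$.

\end{document}
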